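\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Regret}}

\title{A reflection inequality. Application to the stochastic regret of the Online Newton Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Wintenberger's any-time valid logarithmic regret bound for the Online Newton Step, under stochastic exp-concavity and with sub-gaussian gradients. A one-line inequality shows that the regret, minus the quantity that the algorithm controls pathwise, is the exponent of a supermartingale. This replaces the self-normalized inequality, the surrogate losses and the comparison of quadratic variations in the original proof, and it improves the constants. The original proof treats a fixed comparator, whereas the printed statement takes a supremum over comparators. We show that the printed constants are false for the supremum, and we derive a correct $O(d\log T)$ bound for it from the same supermartingale.
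\end{abstract}

\section{Introduction}

In the Stochastic Online Convex Optimization of \citet{W}, a learner picks a point $x_t$ of a convex body $\K\subset\R^d$ using the past $\F_{t-1}$. A random loss function $\ell_t$ is then drawn, and the learner is charged the conditional risk $L_t(x_t)$, where $L_t(x)=\E[\ell_t(x)\mid\F_{t-1}]$. We write
\[
R_T(x)=\sum_{t=1}^T\big(L_t(x_t)-L_t(x)\big)\,,\qquad \Reg_T=\sup_{x\in\K}R_T(x)\,.
\]
The first main result of that paper, its Theorem 7,\footnote{Statements and numbering refer to the arXiv version. The separate results of that paper on Bernstein Online Aggregation are not treated here.} concerns the Online Newton Step (ONS) under the conditions {\bf (H1)}--{\bf (H3)} recalled below. It bounds the regret, with probability $1-3\delta$ and for all $T\ge1$ at once, by
\begin{equation}\label{eq:old}
\frac3{2\alpha}\Big(1+d\log\Big(1+\frac{2\alpha^2D^2(TG_2^2+G_{\psi_2}^2\log\delta^{-1})}{9}\Big)\Big)
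+\Big(\frac{4\alpha(G_{\psi_2}D)^2}9+\frac{18}\alpha\Big)\log\delta^{-1}.
\end{equation}

Our purpose is to simplify the proof. With $Y_t=\nabla\ell_t(x_t)^\top(x_t-x)$, ONS with parameter $\gamma$ controls $\sum_t(Y_t-\frac\gamma2Y_t^2)$ on every path, while the regret is at most $\sum_t\E[Y_t-\frac\alpha2Y_t^2\mid\F_{t-1}]$. The difficulty is to pass from the first sum to the second when $Y_t$ is unbounded. The original proof does so in stages. It applies the self-normalized inequality of \citet{BT} to the linear terms and removes the centering by Young's and Jensen's inequalities. This gives a deviation bound in terms of surrogate losses, which contains both the observed and the predictable quadratic variation. A second deviation bound compares the two variations, and a union bound joins the results.

In Section \ref{sec:ons} we make the passage in one step. We add to the exponential of $\lambda(\frac\gamma2Y_t^2-Y_t)$ its reflection under $Y_t\mapsto-Y_t$. The sum is even in $Y_t$, so the assumption on even moments applies to it directly. The reflected term is then removed with $e^z\ge1+z$. Under the same assumptions and for the same algorithm, Theorem \ref{th:ons} obtains \eqref{eq:old} with $1/3$ in place of $4/9$, with $6$ in place of $18$, and with probability $1-2\delta$.

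The statement needs one clarification. The bound \eqref{eq:old} is printed for $\Reg_T$, but the original proof establishes it for $R_T(x)$ with $x$ deterministic, on an event that depends on $x$. This is also the form of Theorem \ref{th:ons}. No proof can give the printed form: in Section \ref{sec:sup} we construct a one-dimensional environment in which $\Reg_T$ exceeds \eqref{eq:old} by a multiple of $\log T$. We also prove there that the bound holds for $\Reg_T$ once a term of order $d\log T$ is added.

ONS and its pathwise analysis are due to \citet{HAK}. We keep from \citet{W} the Poissonian moment inequality, the control of the gradient norms and the use of the inequality of \citet{V}. All of these are reproved below. The idea of treating a linear and a quadratic term together is known for bounded variables. The closest precedent is \citet{KGE}, who bound the exponential moment of $c\eta^2X^2-\eta X$ for $|X|\le1$. \citet{HZC} apply a Freedman-type inequality to a bounded excess loss plus a multiple of its square. For unbounded gradients, \citet{FGVW} apply \eqref{eq:old} to survival analysis, and \citet{LGW} combine {\bf (H2)} with clipping and self-normalized inequalities to analyze a different algorithm. The elementary inequalities that we use are classical; the contribution is their combination in Proposition \ref{prop:refl}. For the supremum we borrow the method of mixtures \citep{R} and the shrinking argument of \citet{BK}, also used by \citet{HAK}.

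\section{Preliminaries and assumptions}

Let $(\F_t)_{t\ge0}$ be a filtration with $\F_0$ trivial. The loss $\ell_t$ is $\F_t$-measurable and the prediction $x_t\in\K$ is $\F_{t-1}$-measurable. We denote by $\E_{t-1}$ the expectation under the conditional law of $\ell_t$ given $\F_{t-1}$. As in \citet{W}, $\nabla L_t=\E_{t-1}[\nabla\ell_t]$. The norm $\|\cdot\|$ is Euclidean, $\|z\|_A^2=z^\top Az$, and
\[
g_t=\nabla\ell_t(x_t)\,,\qquad Y_t(x)=g_t^\top(x_t-x)\,.
\]
We say that a real random variable $Y$ has \emph{scale} $b>0$ if
\[
\E[Y^{2k}]\le k!\,b^{2(k-1)}\,\E[Y^2]<\infty\,,\qquad k\ge1\,.
\]
The assumptions are those of \citet{W}.

\medskip\noindent{\bf (H1)} The set $\K$ is convex and compact, with non-empty interior and diameter $D$. Each $\ell_t$ is a.s.\ of class $C^1$ on $\K$, and its gradients are integrable.

\medskip\noindent{\bf (H2)} There is $\alpha>0$ such that, a.s., for all $t\ge1$ and $x,y\in\K$,
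\[
L_t(y)-L_t(x)\le\E_{t-1}\Big[Z-\frac\alpha2Z^2\Big]\,,\qquad\text{where }Z=\nabla\ell_t(y)^\top(y-x)\,.
\]

\noindent{\bf (H3)} There are $G_{\psi_2},G_2>0$ such that, for all $t\ge1$ and $x\in\K$, a.s.\ under $\E_{t-1}$, the variable $Y_t(x)$ has scale $G_{\psi_2}D$, the variable $\|g_t\|$ has scale $G_{\psi_2}$, and $\E_{t-1}[\|g_t\|^2]\le G_2^2$.

\medskip
The moment condition is used only through a geometric series, which is the Poissonian inequality of \citet{W}. If $Y$ has scale $b$ and $c>0$, then
\begin{equation}\label{eq:pois}
\E\Big[\exp\Big(\frac{Y^2}{b^2+c}\Big)\Big]\le1+\E[Y^2]\sum_{k\ge1}\frac{b^{2(k-1)}}{(b^2+c)^k}=1+\frac{\E[Y^2]}c\,.
\end{equation}
Proofs not given in the text are in Appendix \ref{app:proofs}.

\section{A reflection gives the fast-rate bound for ONS}\label{sec:ons}

\subsection{The reflection inequality}

Since $\cosh u\le e^{u^2/2}$ and $e^z\ge1+z$, all real numbers $u,v$ satisfy
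\begin{equation}\label{eq:refl}
e^{v-u}=2e^v\cosh u-e^{v+u}\le2e^{v+u^2/2}-1-v-u\,.
\end{equation}

\begin{proposition}\label{prop:refl}
Let $Y$ have scale $b$, let $\gamma>0$, and set $1/\lambda=2/\gamma+\gamma b^2$. Then
\[
\E\Big[\exp\Big(-\lambda\Big(Y-\frac\gamma2Y^2\Big)\Big)\Big]\le1-\lambda\,\E\Big[Y-\frac{3\gamma}2Y^2\Big]\,.
\]
\end{proposition}

\begin{proof}
Take $u=\lambda Y$, $v=\lambda\gamma Y^2/2$ and $c=1/(\lambda\gamma)$. By the choice of $\lambda$ we have $b^2+c=2(\gamma-\lambda)/(\lambda\gamma^2)$, so that
\[
v+\frac{u^2}2=\frac{\lambda(\gamma+\lambda)}2\,Y^2=\Big(1-\frac{\lambda^2}{\gamma^2}\Big)\frac{Y^2}{b^2+c}\le\frac{Y^2}{b^2+c}\,.
\]
Hence \eqref{eq:refl} and \eqref{eq:pois} give $\E[e^{v-u}]\le2\big(1+\lambda\gamma\E[Y^2]\big)-1-\frac{\lambda\gamma}2\E[Y^2]-\lambda\E[Y]$, which is the claim.
\end{proof}

The variable $Y$ is neither centered nor symmetric. For $\gamma=\alpha/3$, the expectation on the right is exactly the one in {\bf (H2)}.

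\subsection{The stochastic regret of ONS}

ONS with parameter $\gamma>0$ starts from $x_1\in\K$ and $A_0=(\gamma D)^{-2}I_d$, and iterates
\[
A_t=A_{t-1}+g_tg_t^\top\,,\qquad y_{t+1}=x_t-\gamma^{-1}A_t^{-1}g_t\,,\qquad x_{t+1}=\arg\min_{x\in\K}\|x-y_{t+1}\|_{A_t}\,.
\]
For $0<\delta<1$ we put
\[
U_T=\frac3{2\alpha}\Big(1+d\log\Big(1+\frac{2\alpha^2D^2(TG_2^2+G_{\psi_2}^2\log\delta^{-1})}{9d}\Big)\Big)\,.
\]

\begin{theorem}\label{th:ons}
Assume {\bf (H1)}--{\bf (H3)} and run ONS with $\gamma=\alpha/3$. For each $x\in\K$, with probability at least $1-2\delta$,
\[
R_T(x)\le U_T+\Big(\frac{\alpha(G_{\psi_2}D)^2}3+\frac6\alpha\Big)\log\delta^{-1}\qquad\text{for all }T\ge1\,.
\]
\end{theorem}

Each term is at most the corresponding term of \eqref{eq:old}. If one deterministic point minimizes every $L_t$, as for iid losses or in a well-specified model, then the theorem bounds $\Reg_T$ itself.

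\section{The best comparator in hindsight costs another logarithmic term}\label{sec:sup}

\subsection{The printed constants fail for the supremum}

In general the risks depend on the past, so the maximizer of $R_T$ is random. The environment can then move this maximizer in response to the noise.

\begin{proposition}\label{prop:counter}
There is an environment satisfying {\bf (H1)}--{\bf (H3)} with $d=1$, $D=1/100$ and $\alpha=G_{\psi_2}=G_2=3$, in which ONS with $\gamma=\alpha/3$, started at the center of $\K$, satisfies
\[
\P(\Reg_T\ge0.53\log T)\ge1/2\qquad\text{for all large even }T\,.
\]
\end{proposition}

For these parameters and fixed $\delta$, the quantity \eqref{eq:old} is $\frac12\log T+O(1)$. Thus, for every $\delta<1/6$, it fails to bound $\Reg_T$ with probability $1-3\delta$, even at a single large time.

\subsection{A bound that is uniform in the comparator}

The logarithmic rate survives. It suffices to average over $x\in\K$ the supermartingale that proves Theorem \ref{th:ons}.

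\begin{theorem}\label{th:sup}
Assume {\bf (H1)}--{\bf (H3)} and run ONS with $\gamma=\alpha/3$. With probability at least $1-2\delta$,
\[
\Reg_T\le U_T+\frac1{2\alpha}+\Big(\frac{\alpha(G_{\psi_2}D)^2}3+\frac6\alpha\Big)\big(d\log T+\log\delta^{-1}\big)\qquad\text{for all }T\ge1\,.
\]
\end{theorem}

\section{Conclusion and future works}

One exponential moment turns the pathwise guarantee of ONS into a stochastic one. Proposition \ref{prop:refl} does not involve the algorithm, so it applies to any method that bounds $\sum_t(Y_t-\frac\gamma2Y_t^2)$ pathwise. For the supremum, Proposition \ref{prop:counter} shows that the coefficient of $\log T$ in \eqref{eq:old} must be increased. We have not determined the best coefficient, nor whether it has to depend on $G_{\psi_2}D$.

\appendix

\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Theorem \ref{th:ons}}

Let $1/\lambda=2/\gamma+\gamma(G_{\psi_2}D)^2$, which is the coefficient of $\log\delta^{-1}$ in the theorem. Let $S_T(x)=\sum_{t=1}^T\big(Y_t(x)-\frac\gamma2Y_t(x)^2\big)$, and define
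\[
M_T(x)=\exp\big(\lambda(R_T(x)-S_T(x))\big)\,,\qquad N_T=\exp\Big(\sum_{t=1}^T\frac{\|g_t\|^2-2G_2^2}{2G_{\psi_2}^2}\Big)\,.
\]
Both are supermartingales starting from $1$. Indeed, $r_t=L_t(x_t)-L_t(x)$ is $\F_{t-1}$-measurable, so Proposition \ref{prop:refl} and {\bf (H2)} give
\[
\E_{t-1}[M_t(x)/M_{t-1}(x)]\le e^{\lambda r_t}(1-\lambda r_t)\le1\,.
\]
Likewise, \eqref{eq:pois} with $b^2=c=G_{\psi_2}^2$ gives $\E_{t-1}[N_t/N_{t-1}]\le e^{-a}(1+a)\le1$, where $a=G_2^2/G_{\psi_2}^2$.

By Ville's inequality (Lemma \ref{lem:ville}), with probability at least $1-2\delta$ neither process ever exceeds $1/\delta$. The bound on $N_T$ reads $\sum_{t\le T}\|g_t\|^2\le2(TG_2^2+G_{\psi_2}^2\log\delta^{-1})$, so the pathwise ONS inequality (Lemma \ref{lem:ons}) gives $S_T\le U_T$ on all of $\K$. The bound on $M_T(x)$ then gives $R_T(x)\le U_T+\lambda^{-1}\log\delta^{-1}$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

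\emph{The environment.} Take $\K=[-0.005,0.005]$ and $x_1=0$; here $\gamma=1$ and $A_0=10^4$. Let $(\xi_k)$ be independent uniform signs and $\F_t=\sigma(\xi_k:2k-1\le t)$. Set
\[
g_{2k-1}=2\xi_k\,,\qquad g_{2k}=-3\xi_k\,,\qquad \ell_t(x)=g_t(x-x_t)+2g_t^2(x-x_t)^2\,.
\]
Then $\ell_t'(x_t)=g_t$ and $|g_t|\le3$, so {\bf (H1)} and {\bf (H3)} hold. On $\K$ we have $\ell_t'(y)^2\le(1+12D)^2g_t^2\le\frac43g_t^2$. Since $g_t^2$ is deterministic,
\[
L_t(x)-L_t(y)-L_t'(y)(x-y)=2g_t^2(x-y)^2\ge\tfrac32\,\E_{t-1}[\ell_t'(y)^2](x-y)^2\,,
\]
which is {\bf (H2)} with $\alpha=3$. The conditional mean of $g_t$ is $0$ at odd times and $g_t$ at even times. Therefore
\begin{equation}\label{eq:R}
R_{2n}(z)=\sum_{k=1}^n\Big(3\xi_k(z-x_{2k})-8(z-x_{2k-1})^2-18(z-x_{2k})^2\Big)\,.
\end{equation}

\emph{The iterates.} We have $A_{2k}=10^4+13k$ and $A_{2k-1}=A_{2k}-9$. Put
\[
b_k=\frac3{A_{2k}}\sim\frac3{13k}\,,\qquad c_k=b_k-\frac2{A_{2k-1}}\sim\frac1{13k}\,,\qquad w_k=\sum_{j=1}^kc_j\xi_j\,.
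\]
Since $0<c_k\le1/A_{2k}$, comparison with an integral gives $\sum_kc_k^2\le1/(13\cdot10^4)$. By Kolmogorov's maximal inequality, the event $E=\{\sup_k|w_k|\le0.004\}$ satisfies
\[
\P(E)\ge1-(0.004)^{-2}\sum_kc_k^2\ge\frac{27}{52}>\frac12\,.
\]
As $b_k\le0.0003$, induction shows that on $E$ the projection is never active, with $x_{2k}=w_k-b_k\xi_k$ and $x_{2k+1}=w_k$.

\emph{The regret.} On $E$ we may take $z=w_n\in\K$ in \eqref{eq:R}. Writing $s_k=w_n-w_k$, we get $\Reg_{2n}\ge Q_n$ on $E$, where
\[
Q_n=\sum_{k=1}^n\Big(3\xi_k(b_k\xi_k+s_k)-8(c_k\xi_k+s_k)^2-18(b_k\xi_k+s_k)^2\Big)
\]
is defined on the whole probability space. Expanding gives $Q_n=\E[Q_n]+\sum_{i<j\le n}q_{ij}\xi_i\xi_j$, with
\begin{align*}
\E[Q_n]&=\sum_{k=1}^n\big(3b_k-8c_k^2-18b_k^2-26(k-1)c_k^2\big)\sim\Big(\frac9{13}-\frac2{13}\Big)\log n\,,\\
q_{ij}&=c_j\big(3-16c_i-36b_i-52(i-1)c_i\big)=O(1/j)\quad\text{uniformly in }i\,.
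\end{align*}
The products $\xi_i\xi_j$, $i<j$, are orthonormal, so the variance of $Q_n$ is $\sum_{i<j\le n}q_{ij}^2=O(\log n)$. By Chebyshev's inequality, $Q_n/\log(2n)\to7/13$ in probability. Since $7/13>0.53$ and $\P(E)>1/2$, the proposition follows. \qed

\subsection{Proof of Theorem \ref{th:sup}}

We keep the notation of the proof of Theorem \ref{th:ons}. By Tonelli's theorem, the Lebesgue average $\overline M_T=|\K|^{-1}\int_\K M_T(z)\,dz$ is a supermartingale starting from $1$. With probability at least $1-2\delta$, neither $\overline M_T$ nor $N_T$ ever exceeds $1/\delta$. We work on this event, where $S_T\le U_T$ on all of $\K$ as before.

By {\bf (H2)}, each $L_t$ lies above its tangent planes and is thus convex. Moreover $L_t(y)-L_t(x)\le1/(2\alpha)$ for all $x,y\in\K$, because $Z-\frac\alpha2Z^2\le1/(2\alpha)$. Fix $T\ge1$ and $x\in\K$. For $z=(1-1/T)x+y/T$ with $y\in\K$, we obtain $L_t(z)\le L_t(x)+1/(2\alpha T)$, and so $R_T(z)\ge R_T(x)-1/(2\alpha)$. These points $z$ fill a fraction $T^{-d}$ of the volume of $\K$. Hence
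\[
\delta^{-1}\ge\overline M_T\ge T^{-d}\exp\Big(\lambda\Big(R_T(x)-\frac1{2\alpha}-U_T\Big)\Big)\,.
\]
The event does not depend on $x$, so we may take logarithms and then the supremum over $x$. \qed

\section{Auxiliary results}

Both lemmas are classical, and we include their proofs for completeness.

\begin{lemma}[\citealp{V}]\label{lem:ville}
A non-negative supermartingale with $M_0=1$ satisfies $\P(\exists T:M_T>1/\delta)\le\delta$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first time at which $M_T>1/\delta$. Then $\P(\tau\le n)\le\delta\,\E[M_{\tau\wedge n}]\le\delta$ for every $n$.
\end{proof}

\begin{lemma}[\citealp{HAK}]\label{lem:ons}
For any sequence $(g_t)$, any $x\in\K$ and any $T\ge1$, ONS satisfies
\[
\sum_{t=1}^T\Big(Y_t(x)-\frac\gamma2Y_t(x)^2\Big)\le\frac1{2\gamma}\Big(1+d\log\Big(1+\frac{\gamma^2D^2}d\sum_{t=1}^T\|g_t\|^2\Big)\Big)\,.
\]
\end{lemma}

\begin{proof}
Projecting on $\K$ does not increase the $A_t$-distance to $x$, so
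\[
\|x_{t+1}-x\|_{A_t}^2\le\|y_{t+1}-x\|_{A_t}^2=\|x_t-x\|_{A_{t-1}}^2+Y_t(x)^2-\frac2\gamma Y_t(x)+\frac1{\gamma^2}g_t^\top A_t^{-1}g_t\,.
\]
Since $A_{t-1}=A_t-g_tg_t^\top$, we have $g_t^\top A_t^{-1}g_t=1-\det A_{t-1}/\det A_t\le\log(\det A_t/\det A_{t-1})$. Multiply the display by $\gamma/2$, sum over $t$, and use $\|x_1-x\|_{A_0}^2\le\gamma^{-2}$. The sum in the lemma is then at most $\big(1+\log\det(\gamma^2D^2A_T)\big)/(2\gamma)$. The inequality $\det A\le(\operatorname{tr}A/d)^d$ for positive definite $A$ completes the proof.
\end{proof}

\end{document}
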